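\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_s}
\newcommand{\Ball}{\mathcal{P}}
\newcommand{\Xt}{X_{\rm tgt}}
\newcommand{\lp}{\underline p}
\newcommand{\lV}{\underline V}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gap}{\operatorname{Gap}}

\begin{document}

\title[The Price of Interval Abstractions]{The Price of Interval Abstractions for Switched Stochastic Systems under Wasserstein Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

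\begin{abstract}
We study how much reach-avoid probability is lost when an $s$-Wasserstein ball of noise distributions, of small radius $\varepsilon$, is abstracted by intervals of transition probabilities. We consider switched systems in $\reals^n$ with $C^1$ modes and additive noise, safe and target sets made of cubes, a finite or unbounded horizon of at least two steps, and a ball centered within $\varepsilon/2$ of a fixed distribution with a positive $C^1$ density. The ambiguity itself lowers the dynamic programming value by $\Theta(\varepsilon^{s/(s+1)})$. We prove that an interval Markov decision process (IMDP) on \emph{any} finite Borel partition loses a further $\Omega(\varepsilon^{s/(d+2s+1)})$. Here $d\le n$ is a rank attached to the problem, and we assume $d\ge1$, which only excludes locally constant value functions. When $d=n$, a uniform grid of width $\Theta(\varepsilon^{s/(n+2s+1)})$ attains this order, and much finer grids are worse. For Gaussian noise and horizons of at least three steps, $d=n$ holds for every planar system with invertible Jacobians, and for almost every single-mode affine system in any dimension. The dimension disappears from the exponent if cells may overlap: an IMDP then loses only $O(\varepsilon^{s/(s+1)})$. For $d\ge1$, this order is optimal among all ordinal abstractions, a class that contains interval and set-valued MDPs with one transition per time step. We also characterize exactly the best bound that this class can certify.
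\end{abstract}

\maketitle

\section{Introduction}

Interval Markov decision processes (IMDPs) are a standard abstract model for stochastic control systems \cite{givan,lahijanian}. Their appeal is computational, since a worst-case transition is found by sorting the successor states. If the noise has a known smooth density, refining the partition gives any desired accuracy. If the noise distribution is only known to lie in a Wasserstein ball, the obvious extension is to widen each interval until it covers the ball. Gracia, Boskos, Lahijanian, Laurenti, and Mazo \cite{source} found this extension very conservative, and developed a robust MDP that retains the transport constraint. Their comparison uses one grid, which leaves a question open: \emph{how accurate can an interval abstraction of a Wasserstein ball be if its cells are chosen in the best possible way?}

Two errors compete. Large cells blur the state. Small cells blur the noise, because every interval is computed as if the whole transport budget were spent on that one cell. For an $s$-Wasserstein ball of radius $\varepsilon$ and a grid of width $h$ in $\reals^n$, these errors turn out to have orders
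\[
h\qquad\text{and}\qquad(\varepsilon^s/h^{n+s})^{1/(s+1)}.
\]
One might hope to avoid this tradeoff with a few long or disconnected cells that follow the level sets of the value function. We show that sorting prevents this. Most points of a cell must nearly agree on the whole \emph{distribution} of the next value, and not only on its mean. The number $d$ of directions in which this distribution varies, which we call the rank, then limits every partition.

Our setting (Assumption~\ref{ass:main}) has $C^1$ modes, sets made of cubes, a horizon of at least two steps, and a ball centered within $\varepsilon/2$ of a distribution with a positive $C^1$ density. Losses are measured from the robust dynamic programming value, for small $\varepsilon$. The contributions are:
\begin{itemize}
\item a lower bound of order $\varepsilon^{s/(d+2s+1)}$ on the loss of an IMDP over any finite Borel partition, when $d\ge1$ (Theorem~\ref{thm:partition}),
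\item the exact order of the loss on every uniform grid when $d=n$, which gives the best grid and shows that no partition has a better order (Theorem~\ref{thm:grid}),
\item an IMDP with overlapping cells whose loss is $O(\varepsilon^{s/(s+1)})$ in every dimension (Theorem~\ref{thm:overlap}),
\item the best bound that any ordinal abstraction can certify, including interval and set-valued MDPs, and a proof that its loss has order exactly $\varepsilon^{s/(s+1)}$ when $d\ge1$ (Theorem~\ref{thm:ordinal}), and
\item classes of Gaussian systems with $d=n$, for horizons of at least three steps (Proposition~\ref{prop:rank}).
\end{itemize}
For $d=n=s=2$, the best partition thus loses $\Theta(\varepsilon^{2/7})$ and the best overlapping cells lose $\Theta(\varepsilon^{2/3})$. For a smooth center, the loss of the robust MDP of \cite{source} vanishes under refinement.

\subsection{Previous Work}
The closest work is \cite{source}. Its Remark~5.3 defines the IMDP that we study and attributes its conservatism to the decoupling of the interval constraints. Its Table~1 reports an average distance of $0.83$ between the upper and lower probability bounds for this IMDP, against $0.05$ for the robust MDP. It proves no bound on the loss and does not optimize the partition. Our results are asymptotic in $\varepsilon$ and are not a model of that experiment.

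\subsection{Related Work}
First-order error bounds for grids under a known smooth kernel are classical \cite{abate}. Asymptotic optimality of uncertain MDP abstractions is studied in \cite{optimality}, and in \cite{ismdp} for interval set-valued MDPs learned from growing data sets. Here the abstraction must instead remain sound for a whole Wasserstein ball, however fine its cells are. Meng and Liu \cite{mengliu} place a family of finite Markov models between two $L^1$-perturbations of a system. Our benchmark in Proposition~\ref{prop:bench}(ii) is in the same spirit, and we do not regard it as new. We are not aware of earlier lower bounds for interval abstractions of a Wasserstein ball that hold for all partitions.

Robust dynamic programming for safety and reach-avoid specifications is developed in \cite{yang,drsynthesis}, and the smoothing effect of Wasserstein ambiguity on value functions is studied in \cite{wangblanchet}. The worst case for a single event moves a boundary layer \cite{blanchetmurthy,gao}. The exponent $s/(s+1)$ is the one in the usual comparison of the Prokhorov and Wasserstein metrics (see \cite{gibbssu} for $s=1$). Our notion of soundness is simulation by couplings \cite{jonsson}, and the overlapping construction adapts the approximate simulation relations of \cite{haesaert}. Finally, the link between greedy optimization and Choquet integrals is classical \cite{edmonds,schmeidler}, as is the fact that bounds on events need not determine bounds on expectations \cite{walley}. Theorem~\ref{thm:ordinal} quantifies this defect for Wasserstein balls.

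\section{Basic Notation}
We write $\|\cdot\|$ for the Euclidean norm, $|B|$ for the Lebesgue measure of a Borel set, and $[\ell:m]$ for $\{\ell,\dots,m\}$. The distributions on a finite set $Q$ form the set $\mathcal D(Q)$. For $\gamma\in\mathcal D(Q)$ and $w:Q\to\reals$, let $\gamma\cdot w:=\sum_q\gamma(q)w(q)$ and $\gamma(w>t):=\sum_{q:w(q)>t}\gamma(q)$. Fix $s\in[1,\infty)$. The distributions on $\reals^n$ with finite $s$-th moment form the set $\mathcal D_s(\reals^n)$, on which $\W$ is the $s$-Wasserstein distance. Bold letters denote random variables.

\section{Problem Formulation}
Let $U$ be a finite set of modes, and consider the system
\begin{equation}\label{eq:system}
\mathbf x_{k+1}=f_{u_k}(\mathbf x_k)+\mathbf v_k,\qquad u_k\in U,
\end{equation}
in $\reals^n$. The noise distribution belongs to
$\Ball:=\{p\in\mathcal D_s(\reals^n):\W(p,\widehat p)\le\varepsilon\}$.
The task is to reach $\Xt\subset X$ within $K$ steps without leaving the safe set $X$. We put $D:=X\setminus\Xt$. The following assumption holds throughout.

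\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}[(i)]
\item Every $f_a:\reals^n\to\reals^n$ is $C^1$, and $K\in\{2,3,\dots\}\cup\{\infty\}$.
\item For some $h_0\in(0,1]$, the sets $D$ and $\Xt$ are nonempty finite unions of cubes $h_0(j+[0,1)^n)$ with $j\in\mathbb Z^n$.
\item A fixed reference distribution $p_0\in\mathcal D_s(\reals^n)$ has a density $\rho$ that is positive and $C^1$ on $\reals^n$.
\item The radius satisfies $\varepsilon\in(0,1]$, and $\W(\widehat p,p_0)\le\varepsilon/2$.
\end{enumerate}
\end{assumption}

The choice $\widehat p=p_0$ describes distributional shifts. The center may also be an empirical distribution sampled from $p_0$, provided the radius is at least twice the sampling error.

Let $T_p^a(\cdot\mid x)$ be the law of $f_a(x)+\mathbf v$ for $\mathbf v\sim p$. Let $T_p^ag(x)$ be the integral of $g$ under this law, and write $T^a:=T^a_{p_0}$. The \emph{reference value} $V^k$ and the \emph{robust value} $R^k$ equal $1$ on $\Xt$ and $0$ outside $X$. On $D$, they start from $V^0=R^0=0$ and obey
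\begin{equation}\label{eq:values}
V^{k+1}=\max_{a\in U}T^aV^k,\qquad
R^{k+1}=\max_{a\in U}\inf_{p\in\Ball}T_p^aR^k.
\end{equation}
Lemma~\ref{lem:ball}(iii) below shows that $R^k$ is Borel. Both sequences are nondecreasing, with limits $V^\infty$ and $R^\infty$, and $R^k\le V^k$ because $p_0\in\Ball$. We read $\infty\pm1$ as $\infty$. The first recursion then also holds for $k=\infty$, by monotone convergence.

A sound abstraction (Definition~\ref{dfn:sound}) certifies a lower bound $\lV^K\le R^K$. Its loss at $x\in D$ is
\[
\Gap(x):=R^K(x)-\lV^K(x).
\]

\begin{problem}[Price of Intervals]\label{prob}
As $\varepsilon\to0$, find the order of the smallest gap achievable (a) by an IMDP on a partition, and (b) by any sound IMDP.
\end{problem}

We abbreviate
\[
\alpha:=\varepsilon^{s/(s+1)},\qquad\text{so that}\qquad(\varepsilon/\alpha)^s=\alpha.
\]
Positive constants $c,C,\varepsilon_0$ may change from line to line. They may depend on $n$, $s$, $K$, the modes, the sets, and $p_0$. They never depend on $\varepsilon$, $\widehat p$, the initial state, or the abstraction.

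\begin{rem}
In \cite[Problem 3.4]{source}, one unknown distribution is used at all times. The best worst-case probability for that problem lies between $R^K$ and $V^K$. These differ by $O(\alpha)$, by Proposition~\ref{prop:bench}. Hence the orders of the gap in Sections~\ref{sec:partitions} and~\ref{sec:beyond} are unchanged if that probability replaces $R^K$.
\end{rem}

\subsection{Overview of the Approach}
Section~\ref{sec:prelim} isolates the property of IMDPs that permits sorting. In Section~\ref{sec:partitions}, this property forces an accurate partition to have small cells, and small cells force wide intervals. This answers Problem~\ref{prob}(a) for $d=n$. Section~\ref{sec:beyond} answers Problem~\ref{prob}(b) for $d\ge1$, and Section~\ref{sec:gauss} studies the rank of Gaussian systems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sound Abstractions}

\begin{dfn}[Sound Abstraction]\label{dfn:sound}
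An \emph{abstraction} has a finite set $Q$ of states, each labeled as target, unsafe, or continuing, and Borel regions $S_q$ that cover $\reals^n$. Target states have $S_q\subseteq\Xt$, and continuing states have $S_q\subseteq D$. Each continuing $q$ and each $a\in U$ have a nonempty compact set $\Gamma_{q,a}\subseteq\mathcal D(Q)$.

The abstraction is \emph{sound} if, for all such $q,a$, all $x\in S_q$, and all $p\in\Ball$, there are random variables $\z\sim T_p^a(\cdot\mid x)$ and $\q$ such that the law of $\q$ belongs to $\Gamma_{q,a}$ and $\z\in S_{\q}$ almost surely.
\end{dfn}

Thus one abstract transition matches one step of \eqref{eq:system}. The abstract value $\lp^k$ is $1$ at target states and $0$ at unsafe states. At continuing states, $\lp^0=0$ and
\begin{equation}\label{eq:abstract}
\lp^{k+1}(q)=\max_{a\in U}\min_{\gamma\in\Gamma_{q,a}}\gamma\cdot\lp^k.
\end{equation}
By continuity, the monotone limit $\lp^\infty$ satisfies \eqref{eq:abstract} too. The \emph{certified bound} is
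\[
\lV^k(x):=\max\{\lp^k(q):x\in S_q\}.
\]
Soundness gives $\lV^k\le R^k$ by induction, since $\min_\gamma\gamma\cdot\lp^k\le\mathbb E\,\lp^k(\q)\le\mathbb E\,R^k(\z)$ for every $p\in\Ball$.

By a \emph{partition} we mean a finite Borel partition of $\reals^n$ in which each cell lies in $\Xt$, $D$, or $\reals^n\setminus X$ and is labeled accordingly. We then identify $q$ with $S_q$. Soundness now says that $(T_p^a(q'\mid x))_{q'\in Q}\in\Gamma_{q,a}$ for all $x\in q$ and $p\in\Ball$. For $h=h_0/i$ with $i\in\mathbb N$, the \emph{grid} $Q_h$ consists of the cubes $h(j+[0,1)^n)$ in $X$ and the cell $q_u:=\reals^n\setminus X$.

\subsection{Interval and Ordinal Abstractions}
In an \emph{IMDP}, $\Gamma_{q,a}$ consists of all $\gamma\in\mathcal D(Q)$ that satisfy given bounds $\underline P(q,a,q')\le\gamma(q')\le\overline P(q,a,q')$. The tightest sound IMDP on a partition, which we call the \emph{direct IMDP}, has
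\[
\underline P(q,a,q')=\inf_{x\in q,\,p\in\Ball}T_p^a(q'\mid x),\qquad
\overline P(q,a,q')=\sup_{x\in q,\,p\in\Ball}T_p^a(q'\mid x).
\]
To minimize $\gamma\cdot w$ in an IMDP, one starts from the lower bounds and fills the states in increasing order of $w$ \cite{givan}. This produces $\gamma^*\in\Gamma_{q,a}$ and a threshold $\lambda$ such that $\gamma^*(q')$ is at its upper bound if $w(q')<\lambda$ and at its lower bound if $w(q')>\lambda$. Consequently,
\begin{equation}\label{eq:threshold}
\gamma\cdot w-\gamma^*\cdot w=\sum_{q'\in Q}|\gamma(q')-\gamma^*(q')|\,|w(q')-\lambda|
\qquad\text{for all }\gamma\in\Gamma_{q,a}.
\end{equation}
The same description of $\gamma^*$ shows that IMDPs have the following property.

\begin{dfn}[Ordinal Abstraction]\label{dfn:ordinal}
An abstraction is \emph{ordinal} if, for every continuing $q$, every $a\in U$, and every $w:Q\to\reals$, a single $\gamma^*\in\Gamma_{q,a}$ minimizes $\gamma(w>t)$ over $\Gamma_{q,a}$ for all $t\in\reals$.
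\end{dfn}

Such a $\gamma^*$ also minimizes $\gamma\cdot w$. In a \emph{set-valued MDP} \cite{trevizan}, a subset of $Q$ is drawn with given probabilities, and an adversary chooses a distribution on that subset. These models are ordinal, since the adversary can choose a minimizer of $w$ in each subset. They remain ordinal if the probabilities of the subsets range over intervals, since one can then sort the subsets by their minima.

\subsection{Basic Estimates}
Fix a closed ball $X^+\supseteq X+[-1,1]^n$. There are constants $\rho_-,\rho_+,L>0$ such that, for $x,z\in X^+$ and $a\in U$, the density $\rho(z-f_a(x))$ lies in $[\rho_-,\rho_+]$ and is $L$-Lipschitz in $x$. If $g$ is bounded, Borel, and constant outside $X$, then $T^ag$ is $C^1$. After enlarging $L$, every $V^k$ is $L$-Lipschitz on $D$. With $\beta:=1-\rho_-|\Xt|<1$, we have $T^a(D\mid x)\le\beta$ on $D$. Hence $V^\infty-V^k\le\beta^k$. Also, $V^k\ge1-\beta$ on $X$ for $k\ge1$.

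\begin{lemma}[Comparison]\label{lem:compare}
Let $g^k$, $k\ge0$, be bounded Borel functions with $g^0=V^0$ and $g^k=V^k$ outside $D$. If $\delta\ge0$ and $g^{k+1}\ge\max_aT^ag^k-\delta$ on $D$ for all $k$, then $g^k\ge V^k-\delta/(1-\beta)$ for all $k$.
\end{lemma}
\begin{proof}
The numbers $\Delta_k:=\sup(V^k-g^k)\ge0$ satisfy $\Delta_{k+1}\le\delta+\beta\Delta_k$.
\end{proof}

\begin{lemma}[Operations on the Ball]\label{lem:ball}
Let $x\in D$ and $a\in U$.
\begin{enumerate}[(i)]
\item For $p\in\Ball$, there is a coupling $(\z_0,\z)$ of $T^a(\cdot\mid x)$ and $T_p^a(\cdot\mid x)$ with $\mathbb P(\|\z-\z_0\|\ge t)\le(2\varepsilon/t)^s$ for all $t>0$.
\item Let $F\subseteq X^+$ be Borel and $\rho_+|F|\,\|y\|^s\le(\varepsilon/2)^s$. Translating by $y$ the part of $T^a(\cdot\mid x)$ that lies in $F$ gives $T_p^a(\cdot\mid x)$ for some $p\in\Ball$.
\item For $p\in\mathcal D_s(\reals^n)$ and $\theta\in[0,1]$, the mixture $p_\theta:=(1-\theta)p+\theta\widehat p$ satisfies $\W(p_\theta,\widehat p)^s\le(1-\theta)\W(p,\widehat p)^s$. If $g:\reals^n\to[0,1]$ is Borel, $\delta\ge0$, and $\W(p,\widehat p)\le\varepsilon+\delta$, then
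\[
\inf_{p'\in\Ball}T_{p'}^ag(x)\le T_p^ag(x)+s\delta/\varepsilon.
\]
Moreover, the left-hand side is $(C/\varepsilon)$-Lipschitz on $D$, uniformly in $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\Ball$ lies between the balls of radii $\varepsilon/2$ and $2\varepsilon$ around $p_0$. This gives (ii) and, by Markov's inequality, (i). For (iii), mix an optimal coupling with the diagonal coupling. Then choose $1-\theta=(1+\delta/\varepsilon)^{-s}$, so that $p_\theta\in\Ball$ and $\theta\le s\delta/\varepsilon$. Finally, replacing $x$ by $x'$ amounts to translating the noise by $f_a(x')-f_a(x)$.
\end{proof}

The robust MDP of \cite{source} on $Q_h$ starts from the tightest intervals for the single distribution $\widehat p$. It then allows transport between cells, at cost $\dist(q_1,q_2)^s$ per unit of mass and with budget $\varepsilon^s$. It is sound by \cite[Proposition 5.2]{source}. The next result, proved in Appendix~\ref{app:bench}, provides two points of comparison.

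\begin{prop}[Benchmarks]\label{prop:bench}\leavevmode
\begin{enumerate}[(i)]
\item We have $V^k-R^k\le C\alpha$ for all $k$, and $V^K-R^K\ge c\alpha$ on $D$.
\item If $\widehat p=p_0$ and $\varepsilon$ is fixed, the gap of the robust MDP on $Q_h$ tends to zero at every $x\in D$ as $h\to0$.
\end{enumerate}
\end{prop}

\section{Interval Abstractions on Partitions}\label{sec:partitions}

\subsection{The Rank of a Problem}
A lower bound needs some nondegeneracy. For example, if the modes are constant, there is no reason to subdivide $D$. We measure how the law of $V^{K-2}(f_a(x)+\mathbf v)$ varies with $x$.

\begin{dfn}[Rank]\label{dfn:rank}
An interior point $x$ of $D$ is \emph{regular} if $V^{K-1}$ is differentiable at $x$ with nonzero gradient. Let $U^*(x)$ be the set of modes with $T^aV^{K-2}(x)=V^{K-1}(x)$. The \emph{rank} is
\[
d:=\max_{x\text{ regular}}\ \min_{a\in U^*(x)}\
\dim\big\{\nabla T^a(\phi\circ V^{K-2})(x):\ \phi:[0,1]\to\reals\text{ Lipschitz}\big\},
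\]
with $d:=0$ if there is no regular point.
\end{dfn}

The rank does not depend on $\varepsilon$ or $\widehat p$. For $a\in U^*(x)$, the function $V^{K-1}-T^aV^{K-2}$ on $D$ has a minimum at $x$. So, at interior points where $V^{K-1}$ is differentiable,
\begin{equation}\label{eq:envelope}
\nabla T^aV^{K-2}(x)=\nabla V^{K-1}(x)\qquad\text{for all }a\in U^*(x).
\end{equation}
Since $V^{K-1}$ is Lipschitz on $D$, it follows that $d\ge1$ unless $V^{K-1}$ is locally constant in the interior of $D$.

\subsection{A Lower Bound for All Partitions}

\begin{thm}[Arbitrary Partitions]\label{thm:partition}
Suppose $d\ge1$. There are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every sound IMDP on every partition satisfies
\[
\Gap(x_0)\ge c\,\varepsilon^{s/(d+2s+1)}\qquad\text{for all }x_0\in D.
\]
\end{thm}

The number and shape of the cells are unrestricted, and the partition may be designed for the given $x_0$ and $\varepsilon$. Even for $d=1$, the bound is $c\sqrt\alpha$, whereas the ambiguity itself costs only $\Theta(\alpha)$. The proof is in Appendix~\ref{app:partitions}. Its starting point is the following consequence of sorting.

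\begin{lemma}[Accuracy Controls the Law of the Next Value]\label{lem:law}
Consider a sound ordinal abstraction, a continuing state $q$, and $0\le k\le\infty$. Let $a$ attain the maximum in \eqref{eq:abstract}, and let $\gamma^*$ be as in Definition~\ref{dfn:ordinal} for $w=\lp^k$. For $x\in S_q$, put $E(x):=V^{k+1}(x)-\lp^{k+1}(q)$. Then, for every $1$-Lipschitz $\phi$,
\[
V^{k+1}(x)-T^aV^k(x)\le E(x),\qquad
\big|T^a(\phi\circ V^k)(x)-\gamma^*\cdot(\phi\circ\lp^k)\big|\le E(x).
\]
\end{lemma}
\begin{proof}
Apply soundness with $p=p_0$. Since $V^k(\z)\ge\lp^k(\q)$, the function
\[
\Delta(t):=\mathbb P(V^k(\z)>t)-\gamma^*(\lp^k>t)
\]
is nonnegative. Its integral over $[0,1]$ is $T^aV^k(x)-\lp^{k+1}(q)$, which therefore lies in $[0,E(x)]$. This gives the first inequality. The difference in the second inequality equals $\int_0^1\phi'(t)\Delta(t)\,dt$.
\end{proof}

Intuitively, an accuracy of $\eta$ confines the accurate part of each cell to a set of volume $O(\eta^d)$ and thickness $O(\eta)$. Moving a fraction $u$ of that part out of the cell costs $O(\eta^{d+s}u^{s+1})$. Accuracy also requires the budget $\varepsilon^s$ to allow only $u=O(\eta)$. Together, these give $\varepsilon^s=O(\eta^{d+2s+1})$.

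\subsection{The Best Grid}

\begin{thm}[Uniform Grids]\label{thm:grid}
Let $\omega:=(\varepsilon^s/h^{n+s})^{1/(s+1)}$. The direct IMDP on $Q_h$ satisfies
\[
\Gap(x_0)\le C\min\{1,h+\omega\}\qquad\text{for all }x_0\in D.
\]
If $d=n$ and $\varepsilon\le\varepsilon_0$, it also satisfies $\Gap(x_0)\ge c\min\{1,h+\omega\}$ for all $x_0\in D$. In that case, the infimum of $\Gap(x_0)$ over all sound IMDPs on partitions is
\[
\Theta\big(\varepsilon^{s/(n+2s+1)}\big),
\]
and the direct IMDP on $Q_h$ attains this order exactly when $h=\Theta(\varepsilon^{s/(n+2s+1)})$.
\end{thm}

The proof is in Appendix~\ref{app:partitions}. In particular, for $d=n$ and small $\varepsilon$, every grid with $h\le\varepsilon^{s/(n+s)}$ has a gap bounded below by a constant independent of $\varepsilon$.

\begin{rem}[Degenerate Modes]\label{rem:degenerate}
Suppose the modes depend only on the first $m\ge1$ coordinates. Refining only those coordinates gives the upper bound of Theorem~\ref{thm:grid} with $m$ in place of $n$. So $d$ cannot be replaced by $n$ in Theorem~\ref{thm:partition}. For $m=d=1$, the best gap is $\Theta(\sqrt\alpha)$ in every dimension.
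\end{rem}

\begin{rem}[Sample Size]
Suppose $\widehat p$ is supported on $M$ points. Balls of radius $cM^{-1/n}$ around them cover at most half of the unit cube, so Assumption~\ref{ass:main}(iv) forces $\varepsilon\ge cM^{-1/n}$. For $d=n$ and $\varepsilon\le\varepsilon_0$, a gap of at most $\eta$ for an IMDP on a partition therefore requires $M\ge c\,\eta^{-n(n+2s+1)/s}$. The exponent is quadratic in the dimension.
\end{rem}

\section{Abstractions with Overlapping Regions}\label{sec:beyond}

\subsection{An IMDP with a Dimension-Free Exponent}
In a partition, an arbitrarily short displacement across a boundary changes the abstract state. Overlapping regions can absorb short displacements. The long ones can then be charged once, to the unsafe state.

We keep the states and labels of $Q_h$ but change the regions. Continuing states get $S_q:=\{z\in D:\dist(z,q)\le h\}$, target states get $\Xt$, and $q_u$ gets $\reals^n$. Let $B_h$ be the set of points within distance $h$ of $\partial D\cup\partial\Xt$, so that $|B_h|\le Ch$. All lower bounds are zero, and the upper bounds are
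\begin{equation}\label{eq:overlap}
\begin{aligned}
\overline P(q,a,q')&:=\sup_{x\in S_q}T^a(q'\mid x)\qquad\text{for }q'\ne q_u,\\
\overline P(q,a,q_u)&:=\min\Big\{1,\ \sup_{x\in S_q}T^a(q_u\cup B_h\mid x)+(2\varepsilon/h)^s\Big\}.
\end{aligned}
\end{equation}
On the right, $q'$ and $q_u$ denote the original grid cells. Note that this construction takes $p_0$ as an input.

\begin{thm}[Overlapping Cells]\label{thm:overlap}
The IMDP \eqref{eq:overlap} is sound, and $\Gap\le C(h+(\varepsilon/h)^s)$ on $D$. For $h=\Theta(\alpha)$, its gap is $O(\varepsilon^{s/(s+1)})$.
\end{thm}
\begin{proof}
For $x\in S_q$, $a\in U$, and $p\in\Ball$, take the coupling of Lemma~\ref{lem:ball}(i). Let $\q$ be the grid cell of $\z_0$ if $\z_0\in X\setminus B_h$ and $\|\z-\z_0\|<h$, and let $\q:=q_u$ otherwise. Then $\z\in S_{\q}$, and the law of $\q$ obeys \eqref{eq:overlap}. This proves soundness.

Now let $x$ lie in the grid cell $q$, and put $\gamma_x(q'):=T^a(q'\mid x)$. The differences $\overline P(q,a,q')-\gamma_x(q')$ are nonnegative. They are at most $Ch|q'|$ for $q'\ne q_u$, and at most $Ch+(2\varepsilon/h)^s$ for $q'=q_u$. Their sum is thus at most $\delta:=C(h+(\varepsilon/h)^s)$. Hence $\gamma\cdot\lp^k\ge\gamma_x\cdot\lp^k-\delta$ for every $\gamma\in\Gamma_{q,a}$. Apply Lemma~\ref{lem:compare} to the step functions that equal $\lp^k(q)$ on each grid cell $q$. They are bounded above by $\lV^k$, and $R^K\le V^K$.
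\end{proof}

\subsection{The Best Ordinal Abstraction}
It remains to ask whether other regions, or richer models solved by sorting, can close the gap. Define $H^k$ with the same initial and boundary values as $R^k$, and on $D$ let
\begin{equation}\label{eq:choquet}
H^{k+1}(x):=\max_{a\in U}\int_0^1\inf_{p\in\Ball}T_p^a\big(\{H^k>t\}\mid x\big)\,dt.
\end{equation}
Compared with \eqref{eq:values}, the adversary may now spend its whole budget on each level separately. Hence $H^k\le R^k$. The functions $H^k$ are Borel by Lemma~\ref{lem:ball}(iii), and they increase to a limit $H^\infty$.

\begin{thm}[Limit of Ordinal Abstractions]\label{thm:ordinal}\leavevmode
\begin{enumerate}[(i)]
\item For every $x\in D$, the supremum of $\lV^K(x)$ over all sound ordinal abstractions equals $H^K(x)$. The supremum over sound set-valued MDPs is the same.
\item If $d\ge1$ and $\varepsilon\le\varepsilon_0$, then
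\[
c\,\varepsilon^{s/(s+1)}\le R^K(x)-H^K(x)\le C\varepsilon^{s/(s+1)}\qquad\text{for all }x\in D.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:ordinal}. Under the hypotheses of (ii), the plain IMDP \eqref{eq:overlap} has the optimal order among all ordinal abstractions. Moreover, no sequence of sound ordinal abstractions converges to the robust value at a fixed radius. By Proposition~\ref{prop:bench}(ii), when $\widehat p=p_0$, a sufficiently fine robust MDP of \cite{source} certifies strictly more at any given $x\in D$ than all of them.

\section{The Rank of Gaussian Systems}\label{sec:gauss}

The next result, proved in Appendix~\ref{app:rank}, verifies the hypothesis $d=n$ for arbitrary sets satisfying Assumption~\ref{ass:main}(ii).

\begin{prop}[Full Rank]\label{prop:rank}
Let $p_0$ be a nondegenerate Gaussian distribution, and let $3\le K\le\infty$.
\begin{enumerate}[(i)]
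\item If the Jacobians of all modes are invertible at a common interior point of $D$, then $d\ge\min\{n,2\}$. In particular, $d=n$ if $n\le2$.
\item For every $n$, there is an open set of pairs $(A,b)$, with complement of measure zero, for which the single mode $f(x)=Ax+b$ gives $d=n$. Every switched system whose modes are sufficiently $C^1$-close to such an $f$ on $X^+$ also has $d=n$.
\end{enumerate}
\end{prop}

For example, the five planar linear modes in \cite[Section 7.3]{source} are invertible. Take these modes with an untruncated Gaussian center, $s=2$, $K=\infty$, and any sets as in Assumption~\ref{ass:main}(ii). The best partition then has a gap of order $\varepsilon^{2/7}$, which is attained by a grid with $\Theta(\varepsilon^{-4/7})$ cells. Overlapping cells reduce the order to $\varepsilon^{2/3}$.

\section{Conclusion}
Under Assumption~\ref{ass:main} and for small radii, interval abstractions of a Wasserstein ball are conservative for two distinct reasons. Using intervals on a partition costs $\Theta(\varepsilon^{s/(n+2s+1)})$ at full rank, and overlapping the cells removes the dimension from this exponent. Being ordinal costs $\Theta(\varepsilon^{s/(s+1)})$ at every positive rank, whatever the regions are. We have not determined the best exponent for partitions in general when $d<n$. Our results also do not cover reference distributions of bounded support, or abstractions that use several transitions per time step.

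\appendix

\section{Proof of Proposition~\ref{prop:bench}}\label{app:bench}

(i) Let $g$ be $\mathbf 1_D$ or some $V^k$, and take the coupling of Lemma~\ref{lem:ball}(i). If $\z_0\notin B_\alpha$ and $\|\z-\z_0\|<\alpha$, both points lie in the same one of the sets $D$, $\Xt$, $\reals^n\setminus X$. Then $|g(\z)-g(\z_0)|\le L\alpha$. The complementary event has probability at most $\rho_+|B_\alpha|+(2\varepsilon/\alpha)^s\le C\alpha$. Thus
\begin{equation}\label{eq:sensitivity}
|T_p^ag(x)-T^ag(x)|\le C\alpha\qquad(x\in D,\ a\in U,\ p\in\Ball).
\end{equation}
Let $\Delta_k:=\sup(V^k-R^k)\le1$, so that $R^k\ge V^k-\Delta_k\mathbf 1_D$. By \eqref{eq:sensitivity}, $\Delta_{k+1}\le2C\alpha+\beta\Delta_k$. This proves the upper bound.

For the lower bound, take a cube of $X$ with the largest first coordinate. Translate the slab of thickness $t=c\alpha$ along its outer facet by $t$, out of $X$. For small $c$, Lemma~\ref{lem:ball}(ii) allows this. For each mode, it lowers the integral of $V^{K-1}$ by at least $(1-\beta)\rho_-h_0^{n-1}t$. Since $R^K\le\max_a\inf_pT_p^aV^{K-1}$ on $D$, the claim follows.

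(ii) Fix $x\in q\subseteq D$, $a\in U$, and $\gamma\in\Gamma_{q,a}$. Then $\gamma$ is obtained from a vector $\widehat\gamma$ in the nominal intervals by a plan $\pi$ of cost at most $\varepsilon^s$. With $\gamma_x(q'):=T^a(q'\mid x)$, we have $|\widehat\gamma(q')-\gamma_x(q')|\le Ch|q'|$ for $q'\subseteq X$.

Draw $\z_0\sim T^a(\cdot\mid x)$. If it lies in a cell $q_1\subseteq X$, move it with probability $\min\{1,\widehat\gamma(q_1)/\gamma_x(q_1)\}$. To do so, draw $q_2$ from $\pi$ conditional on $q_1$, and go to a fixed point of $q_2$ within $\dist(q_1,q_2)+h$ of $q_1$. In all other cases leave the point in place. Call the result $\z$.

By Minkowski's inequality, $(\mathbb E\|\z-\z_0\|^s)^{1/s}\le\varepsilon+2\sqrt n\,h$. The moved mass follows a submeasure of $\pi$, and the unmoved mass in $X$ is at most $Ch$. So $\mathbb E\,\lV^k(\z)\le\gamma\cdot\lp^k+Ch$. Lemma~\ref{lem:ball}(iii) now yields
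\[
\lV^{k+1}\ge\max_a\inf_{p\in\Ball}T_p^a\lV^k-Ch/\varepsilon\quad\text{on }D.
\]
Hence $\lV^k\ge R^k-Ckh/\varepsilon$, which settles finite $K$. For $K=\infty$, use $\lV^k\le\lV^\infty\le R^\infty$, and let first $h\to0$ and then $k\to\infty$.\qed

\section{Proofs of Section~\ref{sec:partitions}}\label{app:partitions}

When $d\ge1$, fix a regular point $x^*$ that attains the rank. Put $U^*:=U^*(x^*)$, and let $e$ be the unit vector along $\nabla V^{K-1}(x^*)$.

\begin{lemma}[Local Geometry]\label{lem:local}
Suppose $d\ge1$. There are $\kappa,\sigma>0$ and open cubes $O\subset O^+\subset D$, centered at $x^*$, with parallel edges of lengths $\sigma$ and $3\sigma$ and one edge direction $e$, such that:
\begin{enumerate}[(i)]
\item $V^{K-1}(z+te)-V^{K-1}(z)\ge\kappa t$ whenever $t\ge0$ and $z,z+te\in O^+$;
\item $T^aV^{K-2}\le V^{K-1}-\kappa$ on $O^+$ for $a\notin U^*$;
\item for each $a\in U^*$, there are $1$-Lipschitz functions $\phi_1,\dots,\phi_d$ for which $\Phi_a:=(T^a(\phi_i\circ V^{K-2}))_{i=1}^d$ satisfies
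\[
|\{x\in O^+:\|\Phi_a(x)-y\|_\infty\le t\}|\le Ct^d\qquad(y\in\reals^d,\ t>0).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (ii) holds near $x^*$ by continuity. There, $V^{K-1}$ is the maximum of the $C^1$ functions $T^aV^{K-2}$, $a\in U^*$. By \eqref{eq:envelope}, their derivatives along $e$ are bounded below by a positive constant near $x^*$, which gives (i). For (iii), choose the $\phi_i$ so that the derivative of $\Phi_a$ at $x^*$ has rank $d$. Complete $\Phi_a$ by $n-d$ linear functions to a local $C^1$ diffeomorphism, and change variables.
\end{proof}

\begin{lemma}[Accurate Partitions]\label{lem:accurate}
Suppose $d\ge1$. There are constants $\eta_0,c_1,C_1>0$ with the following property. Consider a sound IMDP on a partition, a point $x_0\in q_0\subseteq D$, and $\eta\in(0,\eta_0]$ with $V^K(x_0)-\lV^K(x_0)\le\eta$. Then there are a mode $a_0$, a Borel set $G\subseteq O$ with $|G|\ge|O|/2$, and a length $0<\ell\le\min\{C_1\eta,\sigma\}$ such that:
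\begin{enumerate}[(i)]
\item for $z\in G$, the points $z$ and $z+\ell e$ lie in different cells;
\item $|q\cap G|\le C_1\eta^d$ for every cell $q$;
\item if $u\ge0$ and, for every cell $q$, the number $T^{a_0}(q\mid x_0)$ is at distance at least $u|q\cap G|$ from both $\underline P(q_0,a_0,q)$ and $\overline P(q_0,a_0,q)$, then $\eta\ge c_1u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_0$ attain the maximum that defines $\lp^K(q_0)$. Let $\gamma^*$ and $\lambda$ be as in \eqref{eq:threshold} for $(q_0,a_0)$ and $w=\lp^{K-1}$. Put $E:=V^{K-1}-\lV^{K-1}\ge0$. Since $V^K(x_0)\ge T^{a_0}V^{K-1}(x_0)$, identity \eqref{eq:threshold} gives
\begin{equation}\label{eq:split}
\eta\ge T^{a_0}E(x_0)+\sum_{q\in Q}\big|T^{a_0}(q\mid x_0)-\gamma^*(q)\big|\,\big|\lp^{K-1}(q)-\lambda\big|.
\end{equation}
Set $\tau:=4\eta/(\rho_-|O|)$ and $\ell:=2\tau/\kappa$. Choose $\eta_0$ so that $\tau<\kappa$ and $\tau\le\kappa\sigma/16$. Then $\ell\le\sigma$, so $O+\ell e\subseteq O^+$. By \eqref{eq:split}, $\int_XE\le\eta/\rho_-$, and hence $|\{z\in X:E(z)>\tau\}|\le|O|/4$. Therefore
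\[
G:=\{z\in O:E(z)\le\tau,\ E(z+\ell e)\le\tau\}
\]
has measure at least $|O|/2$.

(i) For $z\in G$, Lemma~\ref{lem:local}(i) gives
\[
\lV^{K-1}(z+\ell e)\ge V^{K-1}(z)+\kappa\ell-\tau>\lV^{K-1}(z).
\]
As $\lV^{K-1}$ is constant on cells, the two points lie in different cells.

(ii) Let $q$ meet $G$, and apply Lemma~\ref{lem:law} with $k=K-2$. Its first inequality and Lemma~\ref{lem:local}(ii) show that the maximizing mode $a$ at $q$ lies in $U^*$. Its second inequality shows that, on $q\cap G$, the map $\Phi_a$ stays within $\tau$ of a fixed vector in the maximum norm. By Lemma~\ref{lem:local}(iii), $|q\cap G|\le C\tau^d$.

(iii) For each $q$, either $\lp^{K-1}(q)=\lambda$ or $\gamma^*(q)$ is an endpoint of its interval. So \eqref{eq:split} gives
\[
\eta\ge u\int_G|\lV^{K-1}(z)-\lambda|\,dz.
\]
On each line parallel to $e$, the points of $O$ with $|V^{K-1}-\lambda|<\kappa\sigma/8$ form a set of length at most $\sigma/4$. Together they have volume at most $|O|/4$. On the rest of $G$, the integrand is at least $\kappa\sigma/8-\tau\ge\kappa\sigma/16$. Thus we may take $c_1:=\kappa\sigma|O|/64$.
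\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Decrease $\eta_0$ so that $\eta_0<c_1\rho_-$. Suppose $V^K(x_0)-\lV^K(x_0)\le\eta$ for some $\eta\in(0,\eta_0]$, and apply Lemma~\ref{lem:accurate}. Let $j$ be the least positive integer with
\begin{equation}\label{eq:j}
\rho_+C_1^{s+1}\eta^{d+s}j^{-(s+1)}\le(\varepsilon/2)^s,
\end{equation}
and put $y:=(\ell/j)e$. For a cell $q$, consider its exit set
\[
F_q:=\{z\in q\cap O^+:z+y\in O^+\setminus q\}.
\]
If $z\in q\cap G$, the points $z,z+y,\dots,z+jy$ lie in $O^+$. The first is in $q$ and the last is not. So $z+iy\in F_q$ for some $i\in[0:j-1]$. Thus $j$ translates of $F_q$ cover $q\cap G$, and we can choose a Borel set $F'_q\subseteq F_q$ with $|F'_q|=|q\cap G|/j$.

By Lemma~\ref{lem:accurate}(ii) and \eqref{eq:j}, $\rho_+|F'_q|\,\|y\|^s\le(\varepsilon/2)^s$. Lemma~\ref{lem:ball}(ii) therefore allows each of two perturbations of $T^{a_0}(\cdot\mid x_0)$. Translating the mass in $F'_q$ by $y$ lowers the probability of $q$ by at least $\rho_-|F'_q|$. Translating the mass in $F'_q+y$ by $-y$ raises it by at least $\rho_-|F'_q|$. By soundness, the interval of $q$ contains both perturbed probabilities.

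Lemma~\ref{lem:accurate}(iii) now applies with $u=\rho_-/j$, and gives $j\ge c_1\rho_-/\eta>1$. Since \eqref{eq:j} fails for $j-1\ge j/2$,
\[
(\varepsilon/2)^s<\rho_+C_1^{s+1}\eta^{d+s}(2/j)^{s+1}\le C\eta^{d+2s+1}.
\]
We conclude that $V^K(x_0)-\lV^K(x_0)\ge\min\{\eta_0,c\,\varepsilon^{s/(d+2s+1)}\}$. Passing from $V^K$ to $R^K$ subtracts at most $C\alpha$, by Proposition~\ref{prop:bench}(i). This is of smaller order because $d+2s+1>s+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
For the upper bound, we may assume $\omega\le1$. Put $t:=\omega h$. The points within distance $t$ of the boundary of a cell $q'\subseteq X$ have volume at most $Ch^{n-1}t$. By Lemma~\ref{lem:ball}(i) and the identity $\varepsilon^s=\omega^{s+1}h^{n+s}$,
\[
|T_p^a(q'\mid x)-T^a(q'\mid x)|\le Ch^{n-1}t+(2\varepsilon/t)^s\le C\omega h^n
\]
for all $x\in D$ and $p\in\Ball$. Moving $x$ within its cell $q$ changes $T^a(q'\mid x)$ by at most $Ch^{n+1}$. Hence
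\[
\sum_{q'\subseteq X}|\gamma(q')-T^a(q'\mid x)|\le C(h+\omega)\qquad(x\in q,\ \gamma\in\Gamma_{q,a}).
\]
Since $\lp^k(q_u)=0$, Lemma~\ref{lem:compare} gives $V^K-\lV^K\le C(h+\omega)$. In the setting of Remark~\ref{rem:degenerate}, cells have volume $h^mh_0^{n-m}$ and boundary layers have volume at most $Ch^{m-1}t$. The same computation then applies with $m$ in place of $n$.

For the lower bound, let $d=n$ and suppose $V^K(x_0)-\lV^K(x_0)\le\eta$ with $\eta\in(0,\eta_0]$. There are $|X|h^{-n}$ cells in $X$. So Lemma~\ref{lem:accurate}(ii) gives $|O|/2\le|X|h^{-n}C_1\eta^n$, that is, $\eta\ge ch$.

Next put $t:=c'h\min\{1,\omega\}$, where $c'\in(0,1]$ is a constant so small that $\rho_+h^{n-1}t^{s+1}\le(\varepsilon/2)^s$. By Lemma~\ref{lem:ball}(ii), a slab of thickness $t$ can be translated across a facet of any cell in $X$, in either direction. So Lemma~\ref{lem:accurate}(iii) applies with $u=\rho_-t/h$, and $\eta\ge c\min\{1,\omega\}$.

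It follows that $V^K(x_0)-\lV^K(x_0)\ge c\min\{1,h+\omega\}$. Since $h^{n+s}\omega^{s+1}=\varepsilon^s$, we have $\max\{h,\omega\}\ge\varepsilon^{s/(n+2s+1)}$. So the correction $C\alpha$ is again of smaller order, uniformly in $h$. The remaining claims follow from Theorem~\ref{thm:partition} and the definition of $\omega$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ordinal}}\label{app:ordinal}

\begin{proof}[Proof of part (i)]
Consider a sound ordinal abstraction and assume $\lV^k\le H^k$. Let $q$ be continuing, $x\in S_q$, and $a\in U$. Let $\gamma^*$ be as in Definition~\ref{dfn:ordinal} for $w=\lp^k$. For every $t$ and every $p\in\Ball$, soundness gives
\[
\gamma^*(\lp^k>t)\le\mathbb P(\lp^k(\q)>t)\le T_p^a(\{H^k>t\}\mid x).
\]
Taking the infimum over $p$, integrating, and maximizing over $a$ gives $\lV^{k+1}\le H^{k+1}$. Hence $\lV^K\le H^K$, also for $K=\infty$.

For the converse, first let $K$ be finite. Use states $(q,k)\in Q_h\times[0:K]$ with region $q$. Such a state is a target if $q\subseteq\Xt$, continuing if $q\subseteq D$ and $k\ge1$, and unsafe otherwise. Define step functions $w^k$ on $Q_h$ that equal $1$ on $\Xt$ and $0$ outside $X$. On cells $q\subseteq D$, let $w^0(q):=0$ and
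\[
w^k(q):=\max_a\int_0^1m_{q,k,a}(t)\,dt,\qquad
m_{q,k,a}(t):=\inf_{x\in q,\,p\in\Ball}T_p^a(\{w^{k-1}>t\}\mid x).
\]
The function $m_{q,k,a}$ is the tail function of a random variable $\mathbf w$ with values in the finite range of $w^{k-1}$. From $(q,k)$ under $a$, draw $\mathbf w$ and let the adversary choose within $\{(q',k-1):w^{k-1}(q')\ge\mathbf w\}$. This defines a set-valued MDP.

If $x\in q$, $p\in\Ball$, and $\z\sim T_p^a(\cdot\mid x)$, then $w^{k-1}(\z)$ stochastically dominates $\mathbf w$. We can thus couple $\z$ and $\mathbf w$ so that $w^{k-1}(\z)\ge\mathbf w$. The adversary can then choose the cell of $\z$, which proves soundness. By induction on $k$, we have $\lp^j(q,k)=w^k(q)$ for all $j\ge k$.

If $w^{k-1}\ge H^{k-1}-\delta$, then $\{w^{k-1}>t\}\supseteq\{H^{k-1}>t+\delta\}$. This shift lowers the integral in \eqref{eq:choquet} by at most $\delta$. The infimum over $x\in q$ lowers it by at most $Ch/\varepsilon$ more, by Lemma~\ref{lem:ball}(iii). Hence $\lV^K\ge w^K\ge H^K-CKh/\varepsilon$, and we let $h\to0$. For $K=\infty$, use this construction with more and more layers.
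\end{proof}

Part (ii) rests on the following lemma. The idea is that giving up a fraction $\theta$ of the budget costs the adversary $O(\theta\alpha)$, while spending that fraction afresh on each level gains $\Omega(\theta^{s/(s+1)}\alpha)$.

\begin{lemma}[Gain from Separate Levels]\label{lem:levels}
Suppose $d\ge1$, and fix $C_0>0$. There are $c,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $g:\reals^n\to[0,1]$ is Borel with $|g-V^{K-1}|\le C_0\alpha$, then
\[
\int_0^1\inf_{p\in\Ball}T_p^a(\{g>t\}\mid x)\,dt\le\inf_{p\in\Ball}T_p^ag(x)-c\alpha\qquad(x\in D,\ a\in U).
\]
\end{lemma}
\begin{proof}
Fix $x$, $a$, and $p\in\Ball$. Let $\theta\in(0,1)$ be a constant chosen below, and put
\[
\delta:=\theta\varepsilon/s,\qquad r:=\delta^{s/(s+1)}=(\theta/s)^{s/(s+1)}\alpha\le\alpha.
\]
The mixture of Lemma~\ref{lem:ball}(iii) satisfies $\W(p_\theta,\widehat p)\le(1-\theta)^{1/s}\varepsilon\le\varepsilon-\delta$. Applying \eqref{eq:sensitivity} to $V^{K-1}$, for both $p$ and $\widehat p$, gives
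\begin{equation}\label{eq:mixloss}
T_{p_\theta}^ag(x)\le T_p^ag(x)+C_2\theta\alpha,
\end{equation}
where $C_2$ does not depend on $\theta$.

We use the notation of Lemma~\ref{lem:local}. Let $I$ be the closed interval of radius $\kappa\sigma/4$ around $V^{K-1}(x^*)$. Let $Y\subset O$ be an $(n-1)$-dimensional cube through $x^*$, orthogonal to $e$, and so small that $V^{K-1}(Y)\subseteq I$. Write $|Y|$ for its $(n-1)$-dimensional volume, with $|Y|=1$ if $n=1$. For $y\in Y$ and $t\in I$,
\[
V^{K-1}(y-\sigma e)\le t-\kappa\sigma/2,\qquad V^{K-1}(y+\sigma e)\ge t+\kappa\sigma/2.
\]
In particular, $I\subset[0,1]$. Put $\psi_t(z):=\dist(z,\{g\le t\})$. Take $\varepsilon$ so small that $\alpha<\sigma/2$ and $(C_0+L)\alpha<\kappa\sigma/2$. Then $\psi_t(y-\sigma e)=0$ and $\psi_t(y+\sigma e)\ge r$. Since $\psi_t$ is $1$-Lipschitz, the set
\[
A_t:=\{z\in Y+[-\sigma,\sigma]e:\ r/3<\psi_t(z)<2r/3\}
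\]
has volume at least $|Y|r/3$. Each $z\in A_t$ has $g(z)>t$ and lies within $r$ of a point of $O^+$ where $g\le t$. Hence $|V^{K-1}(z)-t|\le(C_0+L)\alpha$ on $A_t$.

Take the coupling $(\z_0,\z)$ of Lemma~\ref{lem:ball}(i) for $p_\theta$, and let
\[
\zeta(t):=\mathbb P\big(|V^{K-1}(\z_0)-t|\le(C_0+L)\alpha,\ \|\z-\z_0\|\ge r/3\big).
\]
By Fubini's theorem,
\begin{equation}\label{eq:zeta}
\int_I\zeta(t)\,dt\le2(C_0+L)\alpha\,(6\varepsilon/r)^s=C_\theta\alpha^2,
\end{equation}
where $C_\theta$ depends on $\theta$ but not on $\varepsilon$. With $c_2:=\min\{1,\rho_-|Y|/3\}$, we have
\[
\mathbb P(0<\psi_t(\z)<r)\ge\mathbb P(\z_0\in A_t)-\zeta(t)\ge c_2r-\zeta(t)\qquad(t\in I).
\]
For a fixed $t\in I$, move mass $\max\{0,c_2r-\zeta(t)\}\le r$ of the law of $\z$ from $\{0<\psi_t<r\}$ into $\{g\le t\}$, by distances less than $r$. A countable dense subset of $\{g\le t\}$ provides a measurable choice of destinations. The cost is at most $r^{s+1}=\delta^s$. By the triangle inequality, the new noise distribution belongs to $\Ball$. Therefore
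\[
\inf_{p'\in\Ball}T_{p'}^a(\{g>t\}\mid x)\le T_{p_\theta}^a(\{g>t\}\mid x)-c_2r+\zeta(t)\qquad(t\in I).
\]
For $t\notin I$, use $p'=p_\theta$. By \eqref{eq:mixloss} and \eqref{eq:zeta}, the integral in the statement is at most
\[
T_p^ag(x)-\Big(c_2|I|(\theta/s)^{s/(s+1)}-C_2\theta-C_\theta\alpha\Big)\alpha.
\]
Since $s/(s+1)<1$, we can fix $\theta$ so small that the first term in the parentheses is at least $3C_2\theta$. Then choose $\varepsilon_0$ so that $C_\theta\alpha\le C_2\theta$. These choices do not depend on $p$, so we may take the infimum over $p\in\Ball$.
\end{proof}

\begin{proof}[Proof of part (ii)]
The upper bound follows from part (i) and Theorem~\ref{thm:overlap}. For finite $K$, Proposition~\ref{prop:bench}(i) lets us apply Lemma~\ref{lem:levels} to $g=R^{K-1}$. Since $H^{K-1}\le R^{K-1}$, maximizing over $a$ gives $H^K\le R^K-c\alpha$ on $D$. For $K=\infty$, we have $|R^k-V^\infty|\le C\alpha+\beta^k\le2C\alpha$ for all large $k$. So $H^{k+1}\le R^{k+1}-c\alpha$ on $D$ for these $k$, and we let $k\to\infty$.
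\end{proof}

\section{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

Absorb the mean of $p_0$ into the modes, and let $\Sigma$ be its covariance. Write $V:=V^{K-2}$. Since $K\ge3$, the set $V(D)$ lies in a compact subset of $(0,1)$. For Lipschitz $\phi$ with $\phi(0)=0$, let
\[
F_\phi(y):=\int_X\phi(V(z))\rho(z-y)\,dz,\qquad\text{so that}\qquad T^a(\phi\circ V)=F_\phi\circ f_a.
\]
Each $F_\phi$ is real-analytic. The function $F_{\rm id}$ is positive and vanishes at infinity, so its gradient is nonzero on an open dense set.

\begin{proof}[Proof of part (i)]
Let $n\ge2$. Both $\mathbf 1_D$ and $\mathbf 1_{\Xt}$ have the form $\phi\circ V$. Denote the corresponding functions by $F_B$, for $B\in\{D,\Xt\}$. Then
\[
\nabla F_B(y)=F_B(y)\,\Sigma^{-1}(\bar z_B(y)-y),
\]
where $\bar z_B(y)$ is the mean of the density proportional to $\mathbf 1_B(z)\rho(z-y)$.

Choose $\xi\in\reals^n$ with rationally independent coordinates, such that $\Sigma\xi$ is parallel to no nonzero integer vector. The function $\langle\xi,\cdot\rangle$ has a unique maximizer $v_B\in h_0\mathbb Z^n$ on the closure of $B$. Distinct cubes have distinct maximizing corners, so $v_D\ne v_{\Xt}$. For $y=t\Sigma\xi$, the density above is proportional to $\mathbf 1_B(z)e^{t\langle\xi,z\rangle}\rho(z)$. Hence, as $t\to\infty$,
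\[
\bar z_D(y)-\bar z_{\Xt}(y)\to v_D-v_{\Xt},\qquad(\bar z_D(y)-y)/t\to-\Sigma\xi.
\]
These limits are linearly independent, and so are $\nabla F_D(y)$ and $\nabla F_{\Xt}(y)$ for large $t$.

By analyticity, the set $\Omega$ on which these two gradients are independent and $\nabla F_{\rm id}\ne0$ is open and dense. For $n=1$, impose only the last condition. Near the point in the statement, all modes are local diffeomorphisms. So there is a ball in $D\cap\bigcap_af_a^{-1}(\Omega)$ on which all Jacobians are invertible. By Rademacher's theorem, $V^{K-1}$ is differentiable at some point of this ball. That point is regular by \eqref{eq:envelope}, and it gives $d\ge\min\{n,2\}$.
\end{proof}

\begin{proof}[Proof of part (ii)]
We first find one pair $(A_0,b_0)$ for which, at every $y$, the gradients $\nabla F_\phi(y)$ with polynomial $\phi$ span $\reals^n$. Let $\xi$ have rationally independent coordinates, let $e_1$ be the first coordinate vector, and take $f(x)=(\langle\xi,x\rangle-M)e_1$. For large $M$,
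\[
\partial_{y_1}\rho(z-y)=e_1^\top\Sigma^{-1}(z-y)\,\rho(z-y)>0\qquad(z\in X,\ y\in f(X^+)).
\]
On $D$, we have $V(x)=\int_XV^{K-3}(z)\rho(z-f(x))\,dz$. So $V$ is a continuous and strictly increasing function of $\langle\xi,x\rangle$ there.

Suppose that, for some $y$, a vector $w\ne0$ is orthogonal to all these gradients. Put $g(z):=w^\top\Sigma^{-1}(z-y)\rho(z-y)$. By polynomial approximation, $\int_X\phi(V)g=0$ for every continuous $\phi$ with $\phi(0)=\phi(1)=0$. Consequently,
\[
\int_De^{i\nu\langle\xi,z\rangle}g(z)\,dz=0\qquad\text{for all }\nu\in\reals.
\]
On each cube of $D$, integrate by parts once in each variable, and multiply by $(i\nu)^n\prod_j\xi_j$. All terms other than the corner terms tend to zero, by the Riemann--Lebesgue lemma. Thus
\[
\sum_vn_v\,g(v)\,e^{i\nu\langle\xi,v\rangle}\to0\qquad\text{as }\nu\to\infty,
\]
where $v$ ranges over the corners, and $n_v$ is a sum of one sign $\pm1$ for each cube with corner $v$. The frequencies $\langle\xi,v\rangle$ are distinct. Averaging the squared modulus over $\nu$ therefore gives $n_vg(v)=0$ for all $v$.

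An extreme point of the convex hull of $\overline D$ is a corner of exactly one cube of $D$, so $n_v=\pm1$ there. Hence the nonconstant affine function $z\mapsto w^\top\Sigma^{-1}(z-y)$ vanishes at all these extreme points. This is impossible, because $D$ has interior. The gradients thus span $\reals^n$.

Now let $(A,b)$ vary. The integral operator on $C(\overline D)$ with kernel $\rho(z-Ax-b)$ depends analytically on $(A,b)$ and has norm less than one. The restriction $V|_D$ is obtained by applying a partial or full Neumann series of this operator to $x\mapsto\int_{\Xt}\rho(z-Ax-b)\,dz$. So it depends analytically on $(A,b)$. For polynomial $\phi$, the function $F_\phi(y)$ is then jointly analytic in $(y,A,b)$.

Fix an interior point $\bar x$ of $D$. By the first step, there are polynomials $\phi_1,\dots,\phi_n$ for which the analytic function
\[
J(A,b):=\det\big(\nabla F_{\phi_1},\dots,\nabla F_{\phi_n}\big)(A\bar x+b)
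\]
is nonzero at $(A_0,b_0)$. The set where $J(A,b)\det A\ne0$ is therefore open, and its complement has measure zero. For such a pair, there is a small closed ball in the interior of $D$, near $\bar x$, on which the gradients of the $F_{\phi_i}\circ f$ are independent and $\nabla(F_{\rm id}\circ f)\ne0$. Hence $d=n$.

Finally, consider modes within $\delta\le1$ of $f$ in $C^1(X^+)$, with values $\widetilde V^k$. The numbers $\Delta_k:=\sup|\widetilde V^k-V^k|$ satisfy $\Delta_{k+1}\le C\delta+\beta\Delta_k$, so they are $O(\delta)$. For each mode, the gradients above therefore change by $O(\delta)$, uniformly on the ball. For small $\delta$, both properties persist there for every mode. Rademacher's theorem and \eqref{eq:envelope} again give $d=n$.
\end{proof}

\end{document}
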